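\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}[1]{\mathsf{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{\underline{#1}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Memoryless Test Channels Are Optimal\\ for Regression with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the rate, distortion and generalization error that can be achieved together when the labels of a training set are compressed and its features are side information at the learner. The model may grow with the blocklength, so that the rate has a first-order effect on learning. We prove a converse for arbitrary feature distributions and for every prior that satisfies a concentration condition. Given an arbitrarily small fraction of additional samples, every encoder is matched in all three criteria by memoryless test channels followed by binning, with alphabets that do not grow with the blocklength. For piecewise polynomial regression this yields a single-letter region. For polynomial regression with uniform features and degree proportional to the blocklength, we show that reconstruction and regression are in strict conflict at high rates, in contrast with the case of fixed degree.
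\end{abstract}

\begin{IEEEkeywords}
Information theory, source coding with side information, statistical learning, generalization error, converse
\end{IEEEkeywords}

\section{Introduction}
In distributed learning, the labels $X$ may be measured at one terminal and the features $Y$ at another, with a rate-limited link between them. The central question is how the labels should be encoded. If the receiver knew the joint law of $(X,Y)$ and wanted the labels themselves, the answer would be that of Wyner and Ziv~\cite{wz}: pass each label through a test channel and bin the result. It is not clear that this architecture remains optimal when the purpose of the receiver is to learn that law.

Raginsky~\cite{raginsky} formulated the learning problem and gave an achievable bound. Wei, Mary and Dupraz~\cite{wmd} showed that, for polynomials of fixed degree, a Gaussian test channel attains the minimum generalization error at any positive rate, and they raised the question of a converse. Their analysis was extended to other regression models in~\cite{wdm}. For a parameter of fixed dimension, the rate only affects an error term of order $1/n$, which is the subject of multiterminal estimation~\cite{ab,ha}. When the number of parameters is comparable to the number $n$ of samples, the rate affects the leading term. In high-dimensional models, the performance of particular codes is known~\cite{krg,kr}, and so are exact limits for an encoder that knows the design~\cite{zl}. The Bayes risk is also known for generalized linear models with i.i.d.\ designs observed through a given memoryless channel~\cite{bkmmz}. These results do not identify the best encoder that sees all the labels and none of the features.

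A second question is whether learning and data reconstruction call for different codes. For polynomials of fixed degree they do not~\cite{wmd}. In that regime, however, the minimum generalization error costs a vanishing rate, so the two goals do not compete.

This paper answers both questions in a Bayesian setting in which the model may grow with $n$. Theorem~\ref{th:main} shows that the Wyner-Ziv architecture is optimal. The features are arbitrary, the model need not be linear, and no formula for its Bayes risk is needed. Theorem~\ref{th:tradeoff} shows that the best test channel depends on the goal: a strict trade-off appears in the model of~\cite{wmd} with uniform features once the degree is proportional to $n$.

The classical converse does not apply here, because the unknown parameter makes the samples dependent. We instead detach the samples from the message one at a time, and replace each link by two channels chosen along the way. This follows the adaptive interpolation method of Barbier and Macris~\cite{bm}, with the extrinsic channels of coding theory~\cite{mmru} as parameters. We also use the pinning argument of~\cite{montanari,ckpz} and, as in~\cite{bp}, deduce the concentration of posterior statistics from that of a free energy. Interpolation proofs for sparse models, such as~\cite{ckpz}, rely on a convexity hypothesis, which an arbitrary encoder need not satisfy. The new step is to compare two amounts of side information along the same path. The remainder is then a conditional mutual information, and is nonnegative for every encoder.

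Section~\ref{sec:problem} states the problem. Section~\ref{sec:region} gives the main theorem, its achievability part and the trade-off. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:example} gives a single-letter example.

\section{Problem statement}\label{sec:problem}

\subsection{Notation}
Logarithms are natural, and $X^n=(X_1,\dots,X_n)$. Relative entropy is denoted $\KL$, and $\KL(P_{A|B}\|Q)$ is averaged over $B$. All spaces are standard Borel. For channels with the same input, $\ch A'\preceq\ch A$ means that $\ch A'$ is a degraded version of $\ch A$, and $\ch A\otimes\ch B$ returns conditionally independent outputs of $\ch A$ and $\ch B$. The letter $K$ denotes constants that depend neither on $n$ nor on the code. All $o(\cdot)$ terms are uniform over codes. We set $\psi(z)=z\log z$. A log-likelihood ratio $L$ satisfies $\E e^{-L}\le1$, and hence
\begin{equation}\label{eq:llr}
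\E|L|\le \E L+2 .
\end{equation}

\subsection{Source definitions}
A parameter $\theta$ is drawn from a prior $\pi$. Given $\theta$, the samples $(X_i,Y_i)$ are i.i.d.\ with law $P_\theta(dx,dy)=P_Y(dy)P_\theta(dx|y)$. The feature space, $P_Y$, $\pi$ and the family $(P_\theta)$ may all depend on $n$.

\begin{assumption}[Labels]\label{as:labels}
One of the following holds.
\begin{enumerate}
\item[(a)] $X=f_\theta(Y)+N$, where $N\sim\mathcal N(0,\sigma^2)$ is independent of $(\theta,Y)$ and $\sigma>0$ is fixed. The law of $f_\theta(Y)$ converges weakly, and its second moment converges to the finite second moment of the limit.
\item[(b)] $X$ takes values in a fixed finite set, and its law converges to a positive distribution.
\end{enumerate}
\end{assumption}

In case (a), $X^2$ is uniformly integrable as $n\to\infty$.

\begin{assumption}[Concentration]\label{as:conc}
As $n\to\infty$, $\Var_\pi(g)\to0$ uniformly over measurable functions $g$ such that $|g(\theta)-g(\theta')|\le\|P_\theta-P_{\theta'}\|_{\rm TV}$.
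\end{assumption}

This assumption excludes mixtures of macroscopically different models, for which layered codes as in~\cite{hb} are the natural candidates. In case (a) we have $\|P_\theta-P_{\theta'}\|_{\rm TV}\le\|f_\theta-f_{\theta'}\|_{L^2(P_Y)}/(2\sigma)$. By the Gaussian Poincar\'e inequality~\cite{blm}, Assumption~\ref{as:conc} therefore holds for
\begin{equation}\label{eq:poly}
X=\vec\beta^T\vec\phi(Y)+N,\qquad \vec\beta\sim\mathcal N(0,\mat I/k),\qquad k\to\infty,
\end{equation}
where $\vec\phi$ is any vector of $k$ orthonormal functions. This covers polynomials in one or several variables. It holds for the same reason for the networks $f_\theta(y)=h^{-1/2}\sum_{j\le h}a(w_j^Ty)$ of any width $h$, with $a$ 1-Lipschitz, $Y\sim\mathcal N(0,\mat I_d)$, independent $w_j\sim\mathcal N(0,\mat I_d/d)$ and $d\to\infty$.

A \emph{quantizer} is a partition of $\mathbb R$ into finitely many nondegenerate intervals in case (a), and the identity in case (b). We write $\bar X$ for the quantized label, $p_\theta$ for its law given $\theta$, and $p$ for its limiting law, which is positive.

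Each probability $P_\theta(X\le x)$ is 1-Lipschitz in $\theta$. Hence there are sets of prior probability $1-o(1)$ on which the distribution function of $X$ given $\theta$ converges uniformly to its limit. Conditioning on these sets changes the Bayes risks and normalized informations below by $o(1)$. We thus assume that $\sup_\theta\|p_\theta-p\|_{\rm TV}\to0$ for every quantizer.

\subsection{Regression}
In the training phase, the learner receives the features and a description of the labels, and outputs a predictor $\hat f$. Its expected generalization error is $G=\E\,\ell(\tilde X,\hat f(\tilde Y))$, where $(\tilde X,\tilde Y)$ is a further sample from $P_\theta$. The learner also reconstructs the $m$ training labels, with distortion $D=\frac1m\sum_i\E\,\ell'(X_i,\hat X_i)$. In case (a), both losses are quadratic. In case (b), they are arbitrary fixed bounded losses, so that classification is included. All expectations include the prior.

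\subsection{Coding scheme}
\begin{definition}
A code of blocklength $m$ and rate $R$ consists of an encoder that maps $X^m$ to a message $M$ with at most $e^{mR}$ values, and a decoder that maps $(M,Y^m)$ to $(\hat f,\hat X^m)$. They may share a random seed independent of the source.
\end{definition}

\begin{definition}
A triple $(R,D,G)$ is achievable if there are codes of blocklength $n$ whose rates, distortions and expected generalization errors have upper limits at most $R$, $D$ and $G$.
\end{definition}

\begin{definition}
A test channel $\ch U$ is a quantizer followed by a channel. Let $U^m$ be obtained by applying it independently to $X_1,\dots,X_m$. We set
\[
R_m(\ch U)=\frac1m I(X^m;U^m|Y^m),
\]
and let $D_m(\ch U)$ and $G_m(\ch U)$ be the least distortion and expected generalization error of a decoder that knows $(U^m,Y^m)$.
\end{definition}

We have $mR_m(\ch U)=\sum_{i\le m}I(X_i;U_i|U^{i-1},Y^i)$, and the terms are nonincreasing by exchangeability. Hence $R_m$, $D_m$ and $G_m$ are all nonincreasing in $m$, while $mR_m$ is nondecreasing.

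\section{Asymptotic rate-loss region}\label{sec:region}

\subsection{Optimality of memoryless test channels}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:labels} and~\ref{as:conc} hold, and let $0<\varepsilon<1$.
\begin{enumerate}
\item \emph{Achievability.} Fix a quantizer. For all large $n$, all $m\in[n,2n]$ and every test channel $\ch U$ on this quantizer, there is a code of blocklength $m$ with
\[
R\le R_m(\ch U)+\varepsilon,\qquad D\le D_m(\ch U)+\varepsilon,\qquad G\le G_m(\ch U)+\varepsilon .
\]
\item \emph{Converse.} There are a quantizer and a finite output alphabet, both independent of $n$, such that the following holds for all large $n$, with $m=\lceil(1+\varepsilon)n\rceil$. For every code of blocklength $n$ with performance $(R,D,G)$, there is a randomly chosen test channel $\ch U$ on these alphabets such that
\[
R_m(\ch U)\le R+\varepsilon\ \text{ surely},\qquad \E D_m(\ch U)\le D+\varepsilon,\qquad \E G_m(\ch U)\le G+\varepsilon .
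\]
\end{enumerate}
\end{theorem}

The random choice of $\ch U$ is made once per block and can be implemented by the seed, so the two parts match. It is unnecessary if only one of $D$ and $G$ is constrained. The search over all encoders thus reduces to a search over stochastic matrices of fixed size. The rate splits as
\[
R_m(\ch U)=I(X;U|\theta,Y)+\frac1mI(\theta;U^m|Y^m).
\]
The first term is the Wyner-Ziv rate for a known model. The second is the cost of learning the model, which vanishes for polynomials of fixed degree.

\subsection{Proof of Theorem~\ref{th:main}: Achievability scheme}
We use the one-shot Wyner-Ziv scheme of Li and Anantharam.

\begin{proposition}[Poisson matching lemma~\cite{la}]\label{pr:pml}
Let $Q$ be a probability measure. From one Poisson process, one can construct random variables $Z_P\sim P$, indexed by the laws $P\ll Q$, such that $\Pr[Z_{P'}\ne Z_P\mid Z_P]\le\frac{dP}{dP'}(Z_P)$ almost surely for all $P,P'\ll Q$.
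\end{proposition}

The seed is the Poisson process. The encoder computes $(U^m,M)=Z_P$, where $P$ is the product of $P_{U^m|X^m}$ and the uniform law on $\lfloor e^{mR}\rfloor$ messages. The decoder computes $Z_{P'}$, where $P'$ is the product of $P_{U^m|Y^m}$ and the point mass at $M$. It fails to recover $U^m$ with probability at most
\[
\E\min\{1,\ e^{\imath}/\lfloor e^{mR}\rfloor\},\qquad \imath=\log\frac{dP_{U^m|X^m}}{dQ_{\ch U}^m}-\log\frac{dP_{U^m|Y^m}}{dQ_{\ch U}^m},
\]
where $Q_{\ch U}$ is the output law of $\ch U$ under the input $p$.

Given $\theta$, the first term of $\imath$ is an i.i.d.\ sum whose terms have bounded variance. Its conditional mean varies with $\theta$ by $o(n)$. The second term is within $o(n)$ of its mean in $L^1$, by Lemma~\ref{le:stable} below. Since $\E\imath=mR_m(\ch U)$, the failure probability vanishes for $R=R_m(\ch U)+\varepsilon$. The decoder then applies the Bayes rules of the test channel. In case (a), it first clips them at a large constant, which costs at most $\varepsilon/2$ by uniform integrability. Decoding failures then contribute $o(1)$. \hfill$\blacksquare$

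\subsection{Trade-off between reconstruction and regression}
Let $D_n^\star(R)$ and $G_n^\star(R)$ be the separate infima of $D$ and $G$ over codes of blocklength $n$ and rate $R$.

\begin{theorem}\label{th:tradeoff}
Consider the model~\eqref{eq:poly}, where $Y$ is uniform on $[-1,1]$, $\vec\phi$ consists of the orthonormal polynomials of degree less than $k$, and $k/n\to\gamma\in(0,\infty)$. There are $c_0>0$ and $R_0$ such that, for each $R\ge R_0$ and all large $n$, every code of blocklength $n$ and rate $R$ satisfies
\[
\max\{D-D_n^\star(R),\ G-G_n^\star(R)\}\ge c_0e^{-2R}.
\]
\end{theorem}

A large label suggests a feature near $\pm1$, where an error in the label has little effect on the predictor. Such labels should be described coarsely for regression, but not for reconstruction. Adapting the resolution to the conditional mean of a weight is the high-rate principle of~\cite{lzz}.

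\begin{IEEEproof}
Let $\mat A$ have rows $\vec\phi(Y_i)^T$, and set
\[
\mat\Lambda=\sigma^2\mat I+\mat A\,\mat A^T/k,\qquad \mat H=\mat A^T\mat\Lambda^{-1}/k,\qquad \mat\Omega=k\mat H^T\mat H .
\]
Given $Y^n$, we have $X^n\sim\mathcal N(0,\mat\Lambda)$ and $\E[\vec\beta|X^n,Y^n]=\mat HX^n$. The eigenvalues of $\mat\Omega$ are $z/(z+\sigma^2)^2$, where $z$ runs over those of $\mat A\,\mat A^T/k$. Hence $\mat\Omega\le\mat\Lambda^{-1}$ and $\|\mat\Omega\|\le1/(4\sigma^2)$. Let $G_0$ be the Bayes generalization error without compression, and set
\[
\omega=\E\Omega_{11},\qquad d=\exp\Big(\frac1n\E\log\det\mat\Lambda-2R\Big)\in[\sigma^2e^{-2R},(1+\sigma^2)e^{-2R}].
\]

\emph{Codes with nearly minimal distortion.} Let $\mat\Sigma$ be the covariance of $X^n$ given all that the decoder knows. Then
\[
nD\ge\E\Tr\mat\Sigma,\qquad k(G-G_0)\ge\E\Tr(\mat\Omega\,\mat\Sigma),\qquad \E\log\det\mat\Sigma\ge n\log d .
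\]
The last inequality holds because the message lowers the differential entropy by at most $nR$. Suppose that $D\le(1+\varepsilon)d$ with $\varepsilon<1$. A uniformly chosen eigenvalue $z$ of $\mat\Sigma/d$ satisfies $\E(\sqrt z-1)^2\le\E(z-1-\log z)\le\varepsilon$. By Cauchy-Schwarz, $\E|z-1|\le3\sqrt\varepsilon$. Therefore
\begin{equation}\label{eq:white}
D\le(1+\varepsilon)d\quad\Longrightarrow\quad \frac kn(G-G_0)\ge d\,(\omega-\sqrt\varepsilon/\sigma^2).
\end{equation}

\emph{The weights $\Omega_{ii}$.} Let $\vec\phi_1=\vec\phi(Y_1)$ and $\lambda=\|\vec\phi_1\|^2/k$, and let $\mat A_-$ be $\mat A$ without its first row. Laplace's formula for the Legendre polynomials~\cite[Th.~8.21.2]{szego} gives $\lambda\to2/(\pi\sqrt{1-Y_1^2})$ almost surely. The limit has mean one, so Assumption~\ref{as:labels} holds. The variance of $X_1$ given $Y^n$ and the other labels is
\[
\frac1{(\mat\Lambda^{-1})_{11}}=\sigma^2+\vec\phi_1^T\big(k\mat I+\mat A_-^T\mat A_-/\sigma^2\big)^{-1}\vec\phi_1\ge\sigma^2+\frac{\lambda}{1+Z},\qquad Z=\frac{\|\mat A_-\vec\phi_1\|^2}{\sigma^2k\|\vec\phi_1\|^2},
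\]
by Cauchy-Schwarz. Orthonormality gives $\E[Z|Y_1]\le n/(\sigma^2k)$. Using $\E\Tr(\mat A\,\mat A^T/k)=n$, Cauchy-Schwarz and Jensen's inequality, we obtain
\[
\sqrt\omega\ge\E\big[1-\sigma^2(\mat\Lambda^{-1})_{11}\big]\ge\E\frac{\lambda}{\lambda+\sigma^2+n/k}.
\]
So $\omega$ is bounded away from zero. We also obtain $\E[\Omega_{11}|Y_1]\le K\min\{1,1/\lambda\}$.

Given $Y^n$, the label $X_1$ has law $\mathcal N(0,\sigma^2+\lambda)$. The limit of $\lambda$ is unbounded, so under the limiting law, conditioning on $|X_1|>x_0$ sends $\lambda$ to infinity in probability as $x_0\to\infty$. We can thus fix $x_0$ such that $\E[\Omega_{11}\mid|X_1|>x_0]\le\omega/2$ for all large $n$. Let $q=\Pr[|X_1|>x_0]$, which has a positive limit, and let $v(x)=2^{-q}(1+\mathbf 1\{|x|>x_0\})$. Then, for a constant $\rho<1$,
\begin{equation}\label{eq:gain}
\E\log v(X_1)=0,\qquad \E[\Omega_{11}v(X_1)]\le2^{-q}(1+q/2)\,\omega\le\rho\,\omega .
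\end{equation}

\emph{Two test channels.} Let $\bar X$ be a real-valued quantization of $X$ with $\pm x_0$ among its thresholds. Let $U=\bar X+\sqrt{d'u(X)}\,N'$, where $N'$ is standard Gaussian, $d'=(1+\varepsilon/2)d$, and $u$ is either $1$ or $v$. Bounding $h(U^n|Y^n)$ by the cross-entropy with $\mathcal N(0,\mat\Lambda)$ gives
\[
R_n(\ch U)\le R-\tfrac12\log(1+\varepsilon/2)+d'/\sigma^2+\xi,
\]
where $\xi\to0$ as $\E(X-\bar X)^2\to0$. For $R\ge R_0(\varepsilon)$ and a fine quantizer, this is below $R$ by a fixed margin. The achievability part of Theorem~\ref{th:main} then applies at rate $R$. Take $u=1$ with the reconstruction $U^n$, and $u=v$ with the estimate $\mat HU^n$ of $\vec\beta$. By~\eqref{eq:gain}, for large $n$,
\[
D_n^\star(R)\le(1+2\varepsilon/3)\,d,\qquad \frac kn\big(G_n^\star(R)-G_0\big)\le(1+\varepsilon)\rho\,\omega\, d .
\]
Choose $\varepsilon$ so that $\omega-\sqrt\varepsilon/\sigma^2-(1+\varepsilon)\rho\omega$ is bounded below by a positive constant. The result follows from~\eqref{eq:white}.
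\end{IEEEproof}

In particular, the Gaussian test channel ($u=1$) falls under~\eqref{eq:white}, and is strictly suboptimal for regression at high rates.

\section{Converse bound}\label{sec:converse}

\subsection{Free energies}
Fix a quantizer and set $\kappa=2/\min p$. We call the $n$ encoded samples \emph{old}. Further i.i.d.\ samples from $P_\theta$ are called \emph{new}. Until Section~\ref{sec:true} we work in the \emph{quantized model}. In it, $(\theta,\bar X^n,M)$ has its true law, and given this triple the old features are drawn independently from $P_\theta(dy|\bar X_i)$. The two models agree in case (b), and also whenever $M$ is not observed. The old samples are listed in an independent uniform order $\Pi$, known to the observer.

A \emph{layout} $s$ specifies the \emph{items} observed for each position in this list and for each of at most $3n$ new samples. The items of a sample may include its feature and the outputs of at most two channels applied to its quantized label. The reference law of a feature is $P_Y$, and that of a channel output is its law under the input $p$. Let $Q_s$ be the product of the reference laws. Given $\theta$, $M$, $\Pi$ and all quantized labels, the items are independent. For large $n$, each then has a density at most $\kappa$ with respect to its reference law.

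Writing $O_s$ for the items of $s$, we define
\[
L_s=\log\frac{dP_{O_s|M,\Pi}}{dQ_s},\qquad F_s=\E L_s ,
\]
and call $F_s$ the free energy. The same quantities without conditioning on $M$ are $L_s^0$ and $F_s^0$. Deleting an item has \emph{cost} $\log\kappa$. Degrading a channel has cost $\kappa$ times the resulting loss of mutual information under the input $p$.

\begin{lemma}\label{le:cont}
The following hold for every law of $(\theta,\bar X^n,M)$.
\begin{enumerate}
\item If $s'$ is obtained from $s$ by deletions and degradations of total cost $\Delta$, then $0\le F_s-F_{s'}\le\Delta$ and $\E|L_s-L_{s'}|\le\Delta+2$.
\item If $s'$ is obtained by deleting one item, then $\E(L_s-L_{s'})^2\le K$.
\item For each $\zeta>0$, there is a finite set of finite-output channels that can be reached from any channel by a degradation followed by the reverse of a degradation, at total cost at most $\zeta$. For large $n$, there is also a set $\mathcal S_\zeta$ of layouts, of size bounded in $n$, that can be reached from any layout by three moves as in 1) or their reverses, at total cost at most $\zeta n$, and a reordering of the samples.
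\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The degrading kernel maps $Q_s$ to $Q_{s'}$. So $L_s-L_{s'}$ is the log-likelihood ratio of $O_s$ given $(O_{s'},M,\Pi)$ against the corresponding conditional reference law. By convexity, its mean can only increase if we also condition on $\theta$ and the labels. It then splits into one term per item, each bounded by the cost of that item. The second bound follows from~\eqref{eq:llr}.

2) The difference is the logarithm of a conditional density bounded by $\kappa$. Its second moment is at most $\sup_{z\le\kappa}z\log^2z$.

3) Partition the simplex into small convex cells, and replace the channel output by the cell that contains the posterior of the input. The cost is small because entropy is uniformly continuous. Then round the transition probabilities down to a fine grid, and let the channel reveal its input with the remaining probability. This reverses a degradation of small cost, and the result lies in a finite set. When this is done throughout a layout, the samples have finitely many types. Finally, delete the items of a few samples so that the count of each nonempty type is a multiple of $\lceil\zeta'n\rceil$, with $\zeta'$ small.
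\end{IEEEproof}

Reordering does not change the joint law of $(L_s,\theta,\bar X^n,M)$, since $\Pi$ is uniform.

\begin{lemma}\label{le:stable}
$\sup_s\E|L_s^0-F_s^0|=o(n)$.
\end{lemma}
\begin{IEEEproof}
With probability $\zeta$, replace each channel output by an independent draw from its reference law. The cost per item vanishes with $\zeta$, so by Lemma~\ref{le:cont} it suffices to treat such layouts for fixed $\zeta$. For them, $e^{L_s^0}$ is the prior average of a product with one factor per sample, and each factor lies in $[\zeta^2,\kappa^2]$. Changing one sample therefore changes $L_s^0$ by at most $K$. Given $\theta$ the samples are independent, so the Efron-Stein inequality~\cite{blm} gives $\Var(L_s^0|\theta)\le Kn$. Coupling the samples under $\theta$ and $\theta'$ shows that $\E[L_s^0|\theta]/n$ is $K$-Lipschitz for total variation. Assumption~\ref{as:conc} concludes the proof.
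\end{IEEEproof}

With the message, $L_s$ need not concentrate, since the encoder may behave differently on different inputs. The next lemma restores concentration by revealing $o(n)$ nats. A superscript $c$ indicates a quantity computed under the conditional law given $\Gamma=c$.

\begin{lemma}\label{le:reg}
There are a discrete function $\Gamma$ of $(\theta,\bar X^n,M)$ with $H(\Gamma)=o(n)$, a sequence $\delta_n\to0$, and a set of \emph{regular} values of $\Gamma$ with probability $1-o(1)$, such that for every regular $c$ and every layout $s$,
\begin{equation}\label{eq:reg}
\E^c|L_s^c-F_s^c|\le\delta_nn,\qquad |F_s^{0,c}-F_s^0|\le\delta_nn .
\end{equation}
Moreover, given a regular value, the law of the label in any position of the list is within $\delta_n$ of $p$.
\end{lemma}
\begin{IEEEproof}
Let $g_s=\E[L_s|\theta,\bar X^n,M]$. By Efron-Stein and Lemma~\ref{le:cont}.2, $\E\Var(L_s|\theta,\bar X^n,M,\Pi)\le Kn$. Transposing two positions of $\Pi$ changes $\E[L_s|\theta,\bar X^n,M,\Pi]$ by at most $K$ in $L^2$, as one sees by deleting the items of these two positions. The random transposition walk has spectral gap $2/n$~\cite{ds}, so its Poincar\'e inequality gives $\E(L_s-g_s)^2\le Kn$.

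Fix $\zeta$ and let $\Gamma=(\lfloor g_s/(\zeta n)\rfloor)_{s\in\mathcal S_\zeta}$. Since $\E|g_s|\le Kn$, the entropy of $\Gamma$ is bounded in $n$. By Bayes' rule,
\[
L_s^\Gamma-L_s=\log P(\Gamma|O_s,M,\Pi)-\log P(\Gamma|M),
\]
which has $L^1$ norm at most $2H(\Gamma)$. The same holds without $M$. Hence, outside a set of values $c$ of probability $o(1)$, both left-hand sides of~\eqref{eq:reg} are at most $3\zeta n$ for all $s\in\mathcal S_\zeta$. For the second one we have used Lemma~\ref{le:stable}. Lemma~\ref{le:cont}, applied with and without conditioning on $\Gamma=c$, extends the bounds to all layouts with $K\zeta n$ in place of $3\zeta n$. Now let $\zeta$ tend to zero slowly with $n$. The last claim holds because the empirical law of $\bar X^n$ converges to $p$ in probability.
\end{IEEEproof}

A \emph{probe} is a binary-output channel that returns $1$ with probability $w(x)\in(0,1)$. For a law $\mu$ on the quantized labels, let $\Phi_w(\mu)$ be the relative entropy between the output laws of the probe under $\mu$ and under $p$. This function is continuous and convex.

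\begin{lemma}\label{le:dense}
The constants and the functions $\Phi_w$ span a dense subspace of the continuous functions on the simplex.
\end{lemma}
\begin{IEEEproof}
Take $w=\frac13+tz$ with $\sum_xp(x)z(x)=0$. For $r\ge2$, the $r$-th derivative of $\Phi_w(\mu)$ at $t=0$ is a nonzero multiple of $(\sum_xz(x)(\mu(x)-p(x)))^r$. So the closed span contains all polynomials in $\mu-p$ without a linear term. They form an algebra that separates points, and the Stone-Weierstrass theorem applies.
\end{IEEEproof}

\subsection{Replacing the message by a test channel}
An \emph{environment} $e$ consists of a channel $\ch E_e$, independent of $n$, and a list of at most $n$ extra new samples, each observed through its feature and one channel. The side information $S_e$ consists of the features of the $n$ training samples, the outputs of $\ch E_e$ on their labels, and the extra items. Let $Q_e$ be its reference law. We write $e'\preceq e$ if $e'$ is obtained from $e$ by degradations and deletions, and we then call the two environments comparable. Define
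\[
F^c(e)=\KL(P_{S_e|M,\Gamma=c}\|Q_e),\qquad F_{\ch U}(e)=\KL(P_{S_e|U^n}\|Q_e),\qquad F^0(e)=\KL(P_{S_e}\|Q_e).
\]
The last two are computed without conditioning on $\Gamma$.

The next proposition is the core of the converse. It says that $F^c-F_{\ch U}$ is nearly minimal at $e$ for a suitable test channel $\ch U$.

\begin{proposition}\label{pr:tangent}
Fix $\zeta>0$ and a family of environments whose size is bounded in $n$. For each regular $c$ and each $e$ in the family, there is a test channel $\ch U$, with a number of outputs bounded in terms of $\zeta$ and $p$, such that
\begin{align}
F^c(e')-F^c(e)&\ge F_{\ch U}(e')-F_{\ch U}(e)-\Delta_c,\label{eq:tangent}\\
I(\bar X^n;U^n|S_e)&\le nR+\Delta_c\label{eq:rate}
\end{align}
for every $e'$ in the family that is comparable with $e$. Here $\Delta_c=I(\theta;\bar X^n,M|\Gamma=c)+\zeta n+o(n)$.
\end{proposition}

\begin{IEEEproof}
Add to the family the environment $e^*\succeq e$ obtained by replacing $\ch E_e$ with the identity. In Steps 1 to 3, everything is conditioned on $\Gamma=c$, and $\bar X_j$ is the label in position $j$. A \emph{pin} is a new sample whose feature and quantized label are both observed. We write $(\tilde X,\tilde Y)$ for a further new sample, with its label quantized.

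\emph{Step 1: The path.} For integers $T\ge0$ and $0\le j\le n$, the layout $s_j(e',T)$ contains:
\begin{itemize}
\item for each old sample $i\le j$, its feature and an output of $\ch E_{e'}$;
\item for each old sample $i>j$, an output of a channel $\ch V_i$;
\item for each $i>j$, a new sample with its feature and outputs of $\ch E_{e'}$ and of a channel $\ch U_i$;
\item the extra samples of $e'$, and $T$ pins.
\end{itemize}
Let $C_j(e',T)$ consist of $M$, $\Pi$ and all items of $s_j(e',T)$ except those of old sample $j$. Let $\ch A_j(e',T)$ be the channel from $\bar X_j$ to $C_j(e',T)$. Let $\ch N_j(e',T)$ be the channel from $\tilde X$ to $(\tilde Y,C_j(e',T))$, and let $\ch B_j(e',T)=\ch N_j(e',T)\otimes\ch E_{e'}$. For $j=n,\dots,1$, define
\[
\ch U_j=\ch A_j(e,T),\qquad \ch V_j=\ch B_j(e,T).
\]
The recursion is well defined because $C_j$ only involves $\ch U_i$ and $\ch V_i$ for $i>j$. These channels depend on $T$, but are the same for all $e'$.

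The path has two monotonicity properties. First, if $e'\preceq e$, then $C_j(e',T)$ is a degraded version of $C_j(e,T)$, and so
\begin{equation}\label{eq:order}
\ch A_j(e',T)\preceq\ch U_j,\qquad \ch B_j(e',T)\preceq\ch V_j .
\end{equation}
Both relations are reversed if $e'\succeq e$. Second, downward induction on $j$ shows that $\ch U_j$ and $\ch V_j$ increase with $T$ for the order $\preceq$. Hence $C_j(e',T)$, together with $r$ further pins, is a degraded version of $C_j(e',T+r)$.

\emph{Step 2: Decoupling.} We may assume that $\delta_n\ge n^{-1/2}$. Set $r=\lceil\delta_n^{1/2}n\rceil$ and $T_0=\lceil\delta_n^{1/4}n\rceil$. Fix $j$ and $e'$, write $C=C_j(e',T)$, and let
\[
\epsilon_1=I(\bar X_j;\tilde X,\tilde Y|C),\qquad \epsilon_2=I(\tilde X;\ r\text{ further pins}\,|\,\tilde Y,C).
\]
By the second monotonicity property, $\epsilon_1$ is at most the decrease of $H(\bar X_j|C)$ from $T$ to $T+1$. Likewise, $\epsilon_2$ is at most the decrease of $H(\tilde X|\tilde Y,C)$ from $T$ to $T+r$. These bounds telescope, so the averages of $\epsilon_1$ and $\epsilon_2$ over $0\le T<T_0$ are at most $K/T_0$ and $Kr/T_0$. Both tend to zero. Below, $\approx$ denotes equality up to an error whose absolute value, averaged over $T$, tends to zero uniformly in $j$.

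Let $\mu$ be the posterior of $\bar X_j$ given $C$, and $\nu$ the posterior of $\tilde X$ given $(C,\tilde Y)$. Let $\varrho$ be the joint posterior of $(\bar X_j,\tilde X)$ given $(C,\tilde Y)$. Since $\tilde Y$ is independent of $(\bar X_j,C)$, Pinsker's inequality gives
\begin{equation}\label{eq:thermal}
\E\|\varrho-\mu\times\nu\|_1\le\sqrt{2\epsilon_1}.
\end{equation}

We next show that the random vectors $\mu$ and $\nu$ are nearly independent. Fix a probe $w$, and let $\Psi=\E[\Phi_w(\nu)|C]$. Add to $C$ the features and probe outputs of $r$ new samples. The log-likelihood ratio increases by $z_1+\dots+z_r+L'$. Here $z_i$ is the increase that sample $i$ would cause alone, and $L'$ is the log-ratio of the joint law of the $r$ observations given $C$ to the product of its marginals.

By the chain rule, $\E L'\le r\epsilon_2$, so $\E|L'|\le r\epsilon_2+2$ by~\eqref{eq:llr}. The $z_i$ are bounded and have conditional mean $\Psi$ given $C$. By Pinsker's inequality, the conditional covariance of two of them is at most $K\sqrt{\epsilon_2}$ in mean. By~\eqref{eq:reg}, the total increase is within $2\delta_nn$ of a constant in $L^1$. Therefore
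\[
\tfrac12\,\E|\Psi-\E\Psi|\le\frac{2\delta_nn+2}{r}+\epsilon_2+K\Big(\frac1r+\sqrt{\epsilon_2}\Big)^{1/2}\approx0 .
\]
Since $\mu$ is a function of $C$, we get $\E[g(\mu)\Phi_w(\nu)]\approx\E g(\mu)\,\E\Phi_w(\nu)$ for every continuous $g$. By Lemma~\ref{le:dense}, for every fixed continuous function $\Theta$,
\begin{equation}\label{eq:disorder}
\E\Theta(\mu,\nu)\approx\E\Theta(\mu,\nu'),
\end{equation}
where $\nu'$ has the law of $\nu$ and is independent of $\mu$.

\emph{Step 3: Cutting one link.} For channels that share an input of law $p$, let $J$ be the relative entropy between the joint law of their outputs and the product of its marginals. For two channels, $J$ is the mutual information between the outputs. Let $a(x)$, $b(x)$ and $t(x)$ be the densities of $\ch U_j$, $\ch V_j$ and $\ch E_{e'}$ given the input $x$, evaluated at independent draws from their reference laws.

Let $F_C$ be the free energy of the items in $C$. Given $C$, the remaining items of $s_j$ and of $s_{j-1}$ have the respective densities
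\[
(1+o(1))\sum_x\frac{\varrho(x,x)\,t(x)}{p(x)}\qquad\text{and}\qquad\sum_{x,x'}\varrho(x,x')\,b(x)\,a(x')\,t(x').
\]
The first expression uses $P_\theta(dy|x)=P_Y(dy)P_\theta(x|y)/p_\theta(x)$ and the uniform convergence of $p_\theta$ to $p$. Both densities are bounded, and $\psi$ is uniformly continuous on bounded sets. By~\eqref{eq:thermal}, we may replace $\varrho$ by $\mu\times\nu$, which makes the second density a product of two densities. Using~\eqref{eq:disorder} for the first, we obtain
\begin{align*}
F^c_{s_j}-F_C&\approx\E\psi\Big(\sum_x\frac{\mu(x)\nu'(x)t(x)}{p(x)}\Big)\approx J(\ch A_j,\ch N_j,\ch E_{e'}),\\
F^c_{s_{j-1}}-F_C&\approx\E\psi\Big(\sum_x\mu(x)b(x)\Big)+\E\psi\Big(\sum_x\nu(x)a(x)t(x)\Big)\approx J(\ch A_j,\ch V_j)+J(\ch U_j,\ch N_j,\ch E_{e'}).
\end{align*}
The last step in each line is Bayes' rule, since the laws of $\bar X_j$ and $\tilde X$ are $p+o(1)$. For any channel $\ch A$, we have $J(\ch A,\ch N_j,\ch E_{e'})=J(\ch A,\ch B_j)+J(\ch N_j,\ch E_{e'})$. Hence
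\begin{equation}\label{eq:step}
F^c_{s_j}-F^c_{s_{j-1}}\approx-J(\ch U_j,\ch V_j)+\big[J(\ch U_j,\ch V_j)+J(\ch A_j,\ch B_j)-J(\ch A_j,\ch V_j)-J(\ch U_j,\ch B_j)\big].
\end{equation}

The bracket vanishes for $e'=e$. If $e'\preceq e$, then by~\eqref{eq:order} the four outputs can be realized as a Markov chain $A-U-X-V-B$ with $X\sim p$. The bracket then equals
\[
I(U;V|A)-I(U;B|A)=I(U;V|A,B)\ge0 .
\]
If $e'\succeq e$, the same argument applies with $(A,B)$ and $(U,V)$ exchanged.

\emph{Step 4: Summation.} Choose $T<T_0$ for which the absolute errors in~\eqref{eq:step}, summed over $j$ and $e'$, are $o(n)$. The terms $J(\ch U_j,\ch V_j)$ do not depend on $e'$, and deleting the pins costs $o(n)$. So, for $e'$ comparable with $e$,
\begin{equation}\label{eq:sum}
F^c(e')-F^c(e)\ge F^c_{s_0(e',T)}-F^c_{s_0(e,T)}-o(n).
\end{equation}

By the chain rule, $F^c_{s_0(e',T)}$ is the sum of three terms. The first is the free energy of the outputs of $\ch V_1,\dots,\ch V_n$, which does not depend on $e'$. The second is the mutual information between the new items and the collection formed by these outputs, $M$ and $\Pi$. It lies between $0$ and $I(\theta;\bar X^n,M|\Gamma=c)$. The third is $F^{0,c}_s$, where $s$ consists of the new items only. By~\eqref{eq:reg}, it equals $F_s^0+o(n)$.

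In $s$, delete the pins and replace each $\ch U_j$ by a channel from the finite set of Lemma~\ref{le:cont}.3, at cost at most $\zeta/2$ each. Let $\ch U$ draw a channel from this set according to the resulting empirical frequencies, and return its index and its output. Under $n$ independent uses of $\ch U$, the counts deviate from these frequencies by $O(\sqrt n)$ in mean. Thus
\[
\big|F_s^0-\KL(P_{U^n}\|Q_{\ch U}^n)-F_{\ch U}(e')\big|\le\zeta n/2+o(n).
\]
Together with~\eqref{eq:sum}, this proves~\eqref{eq:tangent}.

Finally, we have
\begin{align*}
F_{\ch U}(e^*)-F_{\ch U}(e)&=F^0(e^*)-F^0(e)+I(\bar X^n;U^n|S_e),\\
F^c(e^*)-F^c(e)&\le F^0(e^*)-F^0(e)+nR+o(n).
\end{align*}
The second line uses~\eqref{eq:reg} and the fact that conditioning on $M$ adds between $0$ and $nR$ to a free energy. So~\eqref{eq:tangent} with $e'=e^*$ gives~\eqref{eq:rate}.
\end{IEEEproof}

\subsection{Unquantized labels}\label{sec:true}
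In case (a), the encoder sees more than $\bar X^n$. The difference is measured by $\eta=I(X;\theta,Y|\bar X)$, which is zero in case (b).

\begin{lemma}\label{le:quant}
Every quantizer has refinements for which $\limsup_n\eta$ is arbitrarily small. Moreover, $I(\theta;\bar X^n,M|\Gamma)\le n\eta+o(n)$. For every environment $e$, the values of $F^\Gamma(e)$ in the true and quantized models differ by at most $n\chi(\eta)$ in $L^1$, where $\chi(\eta)\to0$ as $\eta\to0$ and $\chi$ does not depend on the quantizer.
\end{lemma}
\begin{IEEEproof}
Write $f=f_\theta(Y)$. Then $\eta$ is at most the mean relative entropy between $\mathcal N(f,\sigma^2)$ and $\mathcal N(0,\sigma^2)$, both conditioned on the cell of $X$. The log-ratio of the two Gaussian densities has slope $f/\sigma^2$ and is at most $x^2/(2\sigma^2)$. So the cells of width at most $\xi$ contribute at most $\xi\,\E|f|/\sigma^2$ in total. An unbounded cell $\mathcal B$ contributes at most $\E[X^2\mathbf 1\{X\in\mathcal B\}]/(2\sigma^2)+\Pr[N\in\mathcal B]$. This proves the first claim. The second follows from
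\[
I(\theta;\bar X^n,M|\Gamma)\le I(\theta;X^n)+H(\Gamma)\le n\big(I(\theta;\bar X)+\eta\big)+H(\Gamma),
\]
since $I(\theta;\bar X)\to0$.

For the third claim, pass from one model to the other one feature at a time. Let $q$ and $q'$ be the two conditional densities of $Y_i$ with respect to $P_Y$, given $M$, $\Gamma$ and the other items, evaluated at an independent draw from $P_Y$. The change in $L^1$ is at most $\E|\psi(q)-\psi(q')|$. The variables $q$ and $q'$ are conditional means of the densities of $P_\theta(dy|X_i)$ and $P_\theta(dy|\bar X_i)$. By Pinsker's inequality, $\E|q-q'|\le\sqrt{2\eta}$.

Let $g_\theta$ be the density of $X$ given $\theta$. The density of $P_\theta(dy|x)$ is at most $K/g_\theta(x)$, and for $z\ge0$,
\[
\Pr[g_\theta(X)\le e^{-z}]\le\Pr[|X|>e^{z/2}]+2e^{-z/2}\le Ke^{-z/2}.
\]
Since $z\log^2(1+z)$ is convex, Jensen's inequality gives $\E[q\log^2(1+q)]\le K$, and likewise for $q'$. So $\psi(q)$ and $\psi(q')$ are uniformly integrable, uniformly in the quantizer, and the claim follows.
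\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}: Converse}
By Carath\'eodory's theorem, the seed can be reduced to three values. It is therefore enough to treat deterministic codes. Since $R_m$, $D_m$ and $G_m$ are nonincreasing in $m$, it also suffices to prove the three bounds with an absolute multiple of $\varepsilon$.

\emph{Reduction to probes.} Choose a quantized label $X^\circ$ such that replacing the target $X$ by $X^\circ$ changes every Bayes risk by at most $\varepsilon$. In case (a), this is possible because the square root of a minimum mean squared error changes by at most $\|X-X^\circ\|_2$. Each of the two Bayes risks for $X^\circ$ is the mean of a continuous function of the relevant posterior. By Lemma~\ref{le:dense}, both functions are uniformly within $\varepsilon$ of affine combinations of $\Phi_{w_1},\dots,\Phi_{w_l}$, for some probes $w_1,\dots,w_l$ on $X^\circ$.

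For small $\tau\in\mathbb R_+^{2l}$, consider the following environment. Its channel applies probe $i$, and reports the index $i$, with probability $\tau_i$ for each $i\le l$. Otherwise it erases. Its extra samples consist of $\lfloor\tau_{l+i}n\rfloor$ samples observed through probe $i$, for each $i\le l$.

Consider an observer who knows $S_\tau$ and either $(M,\Gamma=c)$ or $U^n$. For $i\le l$, let $g_i(\tau)$ be the mean of $\Phi_{w_i}$ at the posterior of a uniformly chosen training label, with the environment output of that sample withheld. Let $g_{l+i}(\tau)$ be its mean at the posterior of a new label given its feature. We write $g_i^c$ and $g_i^{\ch U}$ for the two observers. These functions are bounded, and they are nondecreasing in $\tau$ by convexity.

For $i\le l$, the derivative of the free energy in $\tau_i$ is $ng_i$. Adding one extra sample with probe $i$ increases it by $g_{l+i}$. Hence, for either observer and all $i\le2l$,
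\begin{equation}\label{eq:sandwich}
g_i(\tau)-o(1)\le\frac{F(\tau+h\vec e_i)-F(\tau)}{nh}\le g_i(\tau+h\vec e_i)+o(1),
\end{equation}
where $\vec e_i$ is the $i$-th unit vector.

\emph{Matching the risks.} We choose a large integer $a_0$, then a small $h>0$, then a small $\eta'>0$. Take the family of environments $\tau\in\{0,h,\dots,(a_0+1)h\}^{2l}$. By Lemma~\ref{le:quant} and Markov's inequality, we can choose a refinement $\bar X$ of $X^\circ$ and a value $\zeta$ with the following property. For large $n$ and all $c$ outside a set of probability $\eta'$, Proposition~\ref{pr:tangent} holds in the true model with $\eta'n$ in place of $\Delta_c$.

Fix such a value $c$. By telescoping, some $a\in\{1,\dots,a_0\}$ satisfies
\[
\sum_{i\le2l}\big[g_i^c((a+1)h\vec1)-g_i^c((a-1)h\vec1)\big]\le K/a_0 ,
\]
where $K$ depends only on the probes. Let $\ch U$ be given by Proposition~\ref{pr:tangent} at $\tau=ah\vec1$. Applying~\eqref{eq:tangent} to $\tau\pm h\vec e_i$ and using~\eqref{eq:sandwich}, we get
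\[
g_i^c(\tau-h\vec e_i)-\eta'/h-o(1)\le g_i^{\ch U}(\tau)\le g_i^c(\tau+h\vec e_i)+\eta'/h+o(1).
\]
So $|g_i^{\ch U}(\tau)-g_i^c(\tau)|\le K/a_0+\eta'/h+o(1)$ for all $i$. The withheld output is an erasure with probability at least $1-la_0h$. With our order of choices, both Bayes risks for $X^\circ$ given $(U^n,S_\tau)$ are thus within $3\varepsilon$ of those given $(M,S_\tau,\Gamma=c)$. The latter, averaged over $c$, are at most the Bayes risks given $(M,Y^n)$.

\emph{Removing the environment.} Let $\varepsilon'\in(0,1)$ be such that $\varepsilon'$ times the logarithm of the alphabet size of $X^\circ$ is at most $\varepsilon$. We may assume that $la_0h\le\varepsilon\varepsilon'/2$. Let $\ch U'$ return the output of $\ch U$ and, with probability $\varepsilon'$, also $X^\circ$. Apply it to $m=\lceil(1+\varepsilon)n\rceil$ samples.

From the first $n$ samples, the decoder can simulate the channel of the environment. With probability $1-o(1)$, the other samples reveal enough labels to simulate its extra samples. So the Bayes risks of $\ch U'$ exceed those given $(U^n,S_\tau)$ by at most $o(1)$. Given the features and the probe indices, $S_\tau$ contains on average at most $2la_0hn\le\varepsilon n$ binary outputs. By~\eqref{eq:rate},
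\[
R_m(\ch U')\le R_n(\ch U)+\varepsilon\le\frac1nI(\bar X^n;U^n|S_\tau)+2\varepsilon\le R+\eta'+2\varepsilon .
\]

Assign the trivial channel to the exceptional values of $c$. The risks for $X^\circ$ are bounded, so these values contribute at most $\varepsilon$ when $\eta'$ is small. Drawing $c$ from the law of $\Gamma$ gives the required random test channel. \hfill$\blacksquare$

\section{A single-letter example}\label{sec:example}
Theorem~\ref{th:main} turns any formula for memoryless observations into a statement about all encoders. We illustrate this with piecewise polynomial regression. Let $Y$ be uniform on $[0,1]$, which is divided into $k$ equal cells with $k/n\to\gamma\in(0,\infty)$. On each cell, $f_\theta$ is a polynomial of fixed degree in the rescaled local coordinate. The coefficient vectors of the cells are i.i.d., with any fixed law of finite second moment. Changing one cell changes $P_\theta$ by at most $1/k$ in total variation, so Assumption~\ref{as:conc} follows from the Efron-Stein inequality.

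Consider a single cell with samples $(X_i,Y_i)_{i\ge0}$. Let $L$ be an independent Poisson variable of mean $1/\gamma$, and let $O=(L,(U_i,Y_i)_{1\le i\le L})$. Define
\[
\mathcal R(\ch U)=\gamma\,I(X^L;U^L|Y^L,L),\qquad \mathcal D(\ch U)=\E\Var(X_0|U_0,Y_0,O),\qquad \mathcal G(\ch U)=\E\Var(X_0|Y_0,O).
\]

\begin{corollary}\label{co:cells}
For this model, $(R,D,G)$ is achievable if and only if, for every $\varepsilon>0$, there is a finite mixture of test channels such that $\mathcal R(\ch U)\le R+\varepsilon$ surely, $\E\mathcal D(\ch U)\le D+\varepsilon$ and $\E\mathcal G(\ch U)\le G+\varepsilon$.
\end{corollary}
\begin{IEEEproof}
Under a test channel, the cells are independent given the features, and the number of samples in a cell converges to $L$. So $(R_n,D_n,G_n)\to(\mathcal R,\mathcal D,\mathcal G)$, uniformly over the channels on a fixed quantizer. Sufficiency follows from Theorem~\ref{th:main} and a diagonal argument.

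For necessity, we must remove the additional samples from the converse. We have $R_n\le(m/n)R_m$. One of the $m-n$ additional samples falls in a given cell with probability at most $\varepsilon/\gamma+o(1)$. By uniform integrability, $D_n-D_m$ and $G_n-G_m$ are therefore small with $\varepsilon$, uniformly in $\ch U$. Carath\'eodory's theorem makes the mixture finite.
\end{IEEEproof}

The quantity $\mathcal R(\ch U)$ is the normalized Berger-Tung sum rate of a CEO problem~\cite{bzv} with a Poisson number of agents. In ordinary multiterminal source coding, the Berger-Tung scheme can be beaten by codes that exploit the alignment of the observations~\cite{km,wka}. Here the encoder sees all the labels but does not know which of them share a cell, and Corollary~\ref{co:cells} shows that no such gain is possible.

\section{Conclusion}
This paper showed that memoryless test channels with binning are asymptotically optimal for Bayesian learning from compressed labels, for arbitrary features and concentrated priors. The architecture of classical source coding therefore carries over to learning. The test channel does not, since polynomial regression of growing degree exhibits a strict trade-off with data reconstruction. The general converse allows an arbitrarily small fraction of additional samples, which matters only where the optimal performance is discontinuous in the sample size. Minimax versions of the result, and converse bounds at finite blocklength, remain to be studied.

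\end{document}
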